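\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Approximation Ratio of Value-Monotone Number-Partitioning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A number-partitioning algorithm is value-monotone if raising an input never lowers the largest or the smallest sum in its output. The Longest Processing Time algorithm (LPT) has this property. With $m$ subsets, it minimizes the largest sum up to a factor of $4/3-1/(3m)$, which tends to $4/3$. This paper gives a value-monotone algorithm with ratio at most $4/3-10^{-5}$ for every $m$, and another with ratio at most $4/3-1/(3(m-1))$ for every $m\geq 5$. Both are asymptotically as fast as LPT. In the other direction, for $m\geq 4$, no deterministic value-monotone algorithm has ratio below $11/9$, whatever its running time.
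\end{abstract}

\section{Introduction}
An instance of \emph{number partitioning} consists of positive reals $\mathbf{x}=(x_1,\ldots,x_n)$ that have to be divided among $m\geq 2$ bins. The objective in this paper is to minimize the largest bin sum. The \emph{ratio} of an algorithm is the worst-case quotient of its largest sum by the optimal one. All algorithms are deterministic.

Scheduling algorithms can react to a change in the input in the wrong direction. Such \emph{anomalies} were studied by \citet{graham1969}, who also analyzed two basic algorithms. \emph{List Scheduling} (LS) adds the inputs one at a time, each to a bin whose sum is currently smallest. \emph{Longest Processing Time} (LPT) is LS applied in decreasing order, and its ratio is exactly $4/3-1/(3m)$.

Write $s_1(\mathbf{x})\leq\cdots\leq s_m(\mathbf{x})$ for the bin sums that a given algorithm produces, and $\mathbf{x}\geqq\mathbf{y}$ for coordinatewise inequality.

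\begin{definition}
An algorithm is \emph{value-monotone} if $\mathbf{x}\geqq\mathbf{y}$ implies $s_i(\mathbf{x})\geq s_i(\mathbf{y})$ for $i=1$ and for $i=m$. It is \emph{fully monotone} if this holds for all $i$.
\end{definition}

\citet{segalhalevi2021} introduced value-monotonicity and established it for LS and LPT, by showing that they are fully monotone. He also showed by example that MultiFit, which has a better ratio, is not value-monotone. In fact, accuracy itself can force an anomaly.

\begin{example}[Every exact algorithm has anomalies]
Let $m=4$. For the input $5,5,5,4,4,3,3,3$, all sums in an optimal partition equal $8$. Raise one $5$ to $7$. The optimum becomes $9$, as attained by
\[
(7),\quad (5+4),\quad (5+4),\quad (3+3+3).
\]
Every optimal partition leaves the $7$ alone, so the smallest sum drops to $7$.\qed
\end{example}

How good, then, can a value-monotone algorithm be? To my knowledge, LPT had the best ratio known for general $m$. The first step beyond it is a characterization of all fully monotone algorithms.

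\begin{theorem}
\label{thm:cont}
An algorithm is fully monotone if and only if, for all fixed $n$ and $m$, the functions $s_1,\ldots,s_m$ are continuous.
\end{theorem}

The main result uses this characterization to pass the limit $4/3$. Its algorithm, called \emph{Relay}, is LPT preceded by a phase of exchanges.

\begin{theorem}
\label{thm:relay}
Relay is fully monotone, and hence value-monotone. It takes time $O(n\log n)$ for $n\geq m$, and its ratio is at most $4/3-10^{-5}$ for every $m\geq 2$.
\end{theorem}

The constant is small and has not been optimized; the point is that it does not depend on $m$. For moderate $m$, a simpler algorithm called \emph{Advance} has a better guarantee, so LPT is beaten for every $m\geq 5$.

\begin{theorem}
\label{thm:advance}
Advance is fully monotone. It takes time $O(n\log n)$ for $n\geq m$, and its ratio is at most $4/3-1/(3(m-1))$ for every $m\geq 5$.
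\end{theorem}

The next theorem limits further progress, without any complexity assumption. It also shows that, for $m=5$, Advance is an optimal fully monotone algorithm.

\begin{theorem}
\label{thm:lower}
(a) If the smallest sum of an algorithm is monotone in $\mathbf{x}$, then its ratio is at least $7/6$ for $m=3$, and at least $11/9$ for every $m\geq 4$.

(b) A fully monotone algorithm has ratio at least $5/4$ for every $m\geq 5$.
\end{theorem}

No such limit applies to two bins, or to monotonicity of the largest sum alone.

\begin{proposition}
\label{prop:ptas}
For every fixed $\eta\in(0,1)$, there is a polynomial-time algorithm with ratio at most $1+\eta$ whose largest sum is monotone in $\mathbf{x}$. For $m=2$ it is fully monotone.
\end{proposition}

\textbf{Section \ref{sec:proofs}} contains the algorithms and the proofs. \textbf{Section \ref{sec:related}} describes the closest earlier results and the ideas borrowed from them.

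\section{Monotonicity and Approximation}
\label{sec:proofs}
The characterization comes first, since all the algorithms rely on it.

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Suppose $s_i$ is continuous and $\mathbf{x}\geqq\mathbf{y}$. Along the segment from $\mathbf{y}$ to $\mathbf{x}$, each subset sum is a nondecreasing affine function. Cut the segment at the finitely many points where two different such functions meet. Within a piece, $s_i$ always equals one of these functions, and by continuity it is the same one throughout. Hence $s_i(\mathbf{x})\geq s_i(\mathbf{y})$.

Conversely, suppose the algorithm is fully monotone. If $\mathbf{x}\geqq\mathbf{y}$, the differences $s_i(\mathbf{x})-s_i(\mathbf{y})$ are nonnegative and add up to $\|\mathbf{x}-\mathbf{y}\|_1$. Comparing arbitrary $\mathbf{x},\mathbf{y}$ with their coordinatewise maximum gives $\sum_i|s_i(\mathbf{x})-s_i(\mathbf{y})|\leq\|\mathbf{x}-\mathbf{y}\|_1$.
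\end{proof}

Sorting is continuous, and so is the effect of one LS step on the sorted sums. This recovers the monotonicity of LS and LPT. For $m=2$, the theorem also covers the differencing method of \citet{karmarkar1982}, about which \citet{segalhalevi2021} asked. That method repeatedly replaces the two largest numbers by their difference, and the last number left is $s_2-s_1$.

The following notation is used for both new algorithms. Pad the input with zeros until it has at least $3m$ numbers. The $m$ largest are the \emph{leaders} $a_1\leq\cdots\leq a_m$, and the rest are the \emph{followers} $b_1\geq b_2\geq\cdots$. Initially, bin $p$ contains only $a_p$. The sum of a set $F$ is denoted by $v(F)$.

In the analysis of ratios, the optimum is scaled to $1$ and an optimal partition is fixed. The pigeonhole principle gives $a_1+b_1\leq 1$, $b_1\leq 1/2$, $b_{m+1}\leq 1/3$, and $b_l\leq 1/4$ for $l>2m$. Moreover,
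\begin{align}
a_p+b_p>1 &\implies b_p\leq 1/3, \label{eq:third}\\
a_p+b_{2p-1}>1 &\implies b_{2p-1}\leq 1/4. \label{eq:quarter}
\end{align}
Indeed, if $a_p+b_l>1$, then $a_p,\ldots,a_m$ lie in distinct optimal bins, and the $p-1+l$ numbers $a_1,\ldots,a_{p-1},b_1,\ldots,b_l$ must fit in the other $p-1$ bins.

\subsection{Relay}
LPT performs badly when it fills all bins almost to $1$ while an input of size about $1/3$ is still waiting. Relay keeps room for such inputs, by pairing some low leaders with followers from far down the list.

For $1\leq i\leq m/2$, the follower $b_{4i-1}$ is called \emph{early}. These indices $i$ split into \emph{chains} $i_0,4i_0,16i_0,\ldots$, where $4\nmid i_0$. For the member $i=4^s i_0$ of a chain, write $w_s:=a_{2i}$ and $f_s:=b_{4i-1}$. Bin $2i_0$ is the \emph{head} of the chain, and its leader is $a:=w_0$.
\begin{enumerate}
\item For each chain, put $f_0$ in the head. Then, for $s=1,2,\ldots$:
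\begin{itemize}
\item[(R1)] If $w_s\leq a+f_s$, move $f_{s-1}$ from the head to the bin of $w_s$, and put $f_s$ in the head.
\item[(R2)] If $a+f_s<w_s<a+f_{s-1}$, put $f_s$ in the head.
\item[(R3)] Otherwise, put $f_s$ in the bin of $w_s$.
\end{itemize}
\item Add the followers that are not early by LS, in order of their indices.
\end{enumerate}
Along a chain, $w_s$ is nondecreasing and $f_s$ is nonincreasing. So once (R1) fails, all later steps use (R3). Thus (R1) is used exactly in steps $1,\ldots,s^*$ for some $s^*\geq 0$, and (R2) can be used only in step $s^*+1$. In particular, the algorithm is well defined. Sorting and a heap give the claimed running time. Three lemmas complete the proof of Theorem \ref{thm:relay}.

\begin{lemma}
Relay is fully monotone.
\end{lemma}
\begin{proof}
After Phase 1, each step $s\geq1$ of a chain accounts for one bin with sum
\[
\operatorname{median}(w_s+f_s,\ \ a+f_{s-1}+f_s,\ \ w_s+f_{s-1}).
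\]
This bin is the head under (R2), and the bin of $w_s$ otherwise. Setting $w_s=\infty$ past the end of the chain, the one remaining bin of the chain has sum
\[
\min(a+f_{s^*},\,w_{s^*+1})=\max_{s}\ \min(a+f_s,\,w_{s+1}).
\]
To see the equality, note that the terms with $s<s^*$ are at most $w_{s^*}$, and those with $s>s^*$ are at most $a+f_{s^*+1}$. Neither bound exceeds the left-hand side.

Hence the sorted sums are continuous after Phase 1. Phase 2 preserves continuity, so Theorem \ref{thm:cont} applies.
\end{proof}

\begin{lemma}
\label{lem:phase1}
After Phase 1, every sum is at most $5/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:quarter}, either $f_s\leq 1/4$ or $w_s+f_s\leq 1$. So $a+f_s\leq w_s+f_s\leq 5/4$. The only other bins with followers are the bin of $w_s$ under (R1) and the head under (R2). Both have sum $\min(w_s,a+f_s)+f_{s-1}$.

If $f_{s-1}\leq 1/4$, use $w_s\leq 1$. If $f_s>1/4$, use $w_s<3/4$ and $f_{s-1}\leq 1/2$. Otherwise $f_s\leq 1/4<f_{s-1}$, and $a+f_{s-1}\leq w_{s-1}+f_{s-1}\leq 1$.
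\end{proof}

\begin{lemma}
Let $\epsilon=10^{-5}$ and $\delta=1/3-\epsilon$. Phase 2 creates no sum above $1+\delta$.
\end{lemma}
\begin{proof}
Suppose otherwise, and stop the algorithm just before the first offending follower $z=b_j$ is added. By Lemma \ref{lem:phase1} and the choice of $j$, all current sums lie in $(t,1+\delta]$, where
\[
t:=1+\delta-z.
\]
Their average is at most $1$, so $z>\delta$. Call the leaders and $b_1,\ldots,b_j$ \emph{large}, and the other followers \emph{small}. All large inputs except $z$ are placed. A small follower is placed only if it is early, and then it is in an even-numbered bin.

Let $P$ be the number of leaders that are at most $t$. Call a current or optimal bin \emph{light} if it contains no leader above $t$. Since $t+z>1$, exactly $P$ optimal bins are light, and they contain the $P+j$ large inputs $a_1,\ldots,a_P,b_1,\ldots,b_j$.

For any $0<\theta<z$, the placed followers exceeding $\theta$ can be split into sets $F_1,\ldots,F_m$ such that
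\begin{equation}
\label{eq:split}
a_p+v(F_p)>t\ \text{ for odd } p,\qquad a_p+\theta+v(F_p)>t\ \text{ for even } p.
\end{equation}
To obtain them, start with the followers exceeding $\theta$ in each bin. This works unless a bin has two followers of size at most $\theta$, which happens only in a head under (R2). In that event, exchange the set of the head with the set of the bin of $w_s$. This is valid because $w_s<a+\theta$ and $a+f_s+f_{s-1}<w_s+\theta$.

There are three cases.

\medskip
\textbf{Case \#1:} $z>1-2\delta$.
Here $z>1/3$, so $j\leq m$, and $a_j\leq 1-z$ by \eqref{eq:third}. Suppose that $\ell$ small followers exceed $\delta$, and that $E$ of them are early. Since $t+\delta>1$, all $\ell$ lie in light optimal bins. An optimal bin holds at most three inputs exceeding $\delta$, and at most two if one of them is large. Therefore $(P+j)/2+\ell/3\leq P$, that is,
\[
P-j\geq 2\ell/3.
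\]
It follows that $(j,P]$ contains at least $E$ odd integers. If $j$ is even, it contains at least $\lceil \ell/3\rceil\geq\lceil \ell/4\rceil\geq E$ of them. If $j$ is odd and $E\geq 1$, then $\ell\geq 4E-2$, so $P-j\geq(8E-4)/3>2E-1$.

Apply \eqref{eq:split} with $\theta=\delta$. The set $F_p$ is nonempty for every $p\leq j$ and for every odd $p\leq P$. This makes at least $j+E$ nonempty sets out of $j-1+E$ followers, a contradiction.

\medskip
In the remaining cases $z\leq 1-2\delta=1/3+2\epsilon$, and so $t\geq 1-3\epsilon$.

\medskip
\textbf{Case \#2:} $z\leq 1-2\delta$ and $b_1\leq 0.37$.
Let $\theta\in\{1/5,1/4\}$. Weigh the large inputs according to the first two rows of the table below; all large followers get weight $2$. Small followers get weight $1$ if they exceed $\theta$, and are ignored otherwise.
\[
\begin{array}{l|ccccc}
\text{size} & [z,\frac{1-\theta}{2}) & [\frac{1-\theta}{2},\frac{1+\theta}{2}] & (\frac{1+\theta}{2},1-z] & (1-z,1-\theta) & [1-\theta,1]\\[2pt] \hline
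\text{weight} & 2&3&4&5&6\\
\text{score, $p$ odd} & 6&7&6&7&6\\
\text{score, $p$ even} & 6&5&6&5&6
\end{array}
\]
Every optimal bin weighs at most $6$, as is seen from its heaviest input:
\begin{itemize}
\item Weight $6$ leaves room for nothing, weight $5$ for one small follower, and weight $4$ for one input of weight at most $2$.
\item Two inputs of weight $3$ leave room for nothing. A single one leaves room for at most two more inputs, not both large.
\item If all weights are at most $2$, there are at most four inputs. If there are four, at most one is large, since $2z+2\theta>1$.
\end{itemize}
Let $W$ be the total weight of the large inputs. Suppose that $X$ small followers exceed $\theta$, and that $Y\leq\lceil X/4\rceil$ of them are placed. Define the \emph{score} of $p$ as the weight of $a_p$ plus $2|F_p|$, and let $S$ be the total score. Then
\[
W+X\leq 6m,\qquad S=W-2+2Y.
\]
The last two rows of the table are lower bounds on the score. They follow from \eqref{eq:split}, since $(1+\theta)/2+0.37$, $1-z+\theta$ and $1-\theta$ are all below $t$. The leaders of a given weight have consecutive indices. So the scores in the weight-$3$ group fall short of $6$ per bin by at most $1$ in total, and likewise in the weight-$5$ group. In particular, $S\geq 6m-2$.

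\emph{Case 2.1:} At least three small followers exceed $1/5$. Take $\theta=1/5$. Then $X\geq3$, so $2Y\leq 2\lceil X/4\rceil<X$. This gives $S<6m-2$, a contradiction.

\emph{Case 2.2:} No placed small follower exceeds $1/4$. Take $\theta=1/4$, and change weight $5$ to $6$. An input of this weight is the only large one in its optimal bin, so still $W\leq 6m$, and $S=W-2\leq 6m-2$. But now only the weight-$3$ group can fall short, so $S\geq 6m-1$, a contradiction.

\emph{Case 2.3:} Neither of the above holds. Then exactly one placed small follower $\sigma$ exceeds $1/5$, and $\sigma>1/4$. Use the weights for $\theta=1/4$. The sets $F_p$ can be taken to satisfy \eqref{eq:split} with $1/5$ in place of $\theta$, since both thresholds select the same placed followers. Here $S=W\leq 6m-1$.

Call a leader \emph{special} if it has weight $5$, or if it has weight $3$ and is below $3/4-z$. A special leader has score at least $7$, because $3/4+1/5<t$ and $(3/4-z)+1/5+0.37<t$. If some leader has weight $5$, the surplus of its group covers the shortfall of the weight-$3$ group. If none has weight $5$ but some leader is special, the weight-$3$ group starts with a score of at least $7$ and has no shortfall. Either way $S\geq 6m$, a contradiction.

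So no leader is special, and $S\geq 6m-1$. The optimal bin of $\sigma$ contains at most two large inputs. A single one is below $3/4$, so it has weight at most $4$. If there are two, both are below $3/4-z$, so both have weight $2$. Thus $S=W\leq 6m-2$, a contradiction.

\medskip
\textbf{Case \#3:} $z\leq 1-2\delta$ and $b_1>0.37$.
The plan is to show that most light bins are nearly identical, round them so that they cause no error, and compare volumes.

\emph{Counting.} All placed large followers are in light bins, since no current sum exceeds $t+z$. Let $e_p$ be the number of large followers in bin $p$ beyond the first, and let $e=\sum_p e_p$. Let $y$ be the number of light current bins with no large follower. Among the light optimal bins, let $k$ count those with three large inputs. Let $r$ be the number with one large input plus twice the number with none. Then $j-1=P-y+e$ and $P+j=2P+k-r$, so
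\[
K:=e+r+1=k+y.
\]
Let $h$ be the number of leaders that are at most $1-z$, and let $q=P-h$. Each of $a_{h+1},\ldots,a_P$ is the only large input in its optimal bin, so $q\leq r$. Consequently $j-K\leq h\leq P<j+K$. Also, by \eqref{eq:third},
\begin{equation}
\label{eq:fold}
a_p+b_p\leq 1+\epsilon\qquad\text{for all } p\leq h.
\end{equation}

\emph{The heads.} Assume for now that $j\geq 17K$. Call an integer $i$ \emph{usable} if $(j+K)/8<i\leq j/4$. As $j\leq 2m$, the follower $b_{4i-1}$ is then early and large. It equals $f_s$ in some chain, with $w_s=a_{2i}\leq t$. Since $8i>P$, we have $w_{s+1}>t$.

I claim that either $a+f_s>t$, or the head of this chain has at least two large followers. Suppose $a+f_s\leq t$. If $s^*\geq s$, then step $s+1$, if it exists, uses (R3), so the head ends Phase 1 as $\{a,f_s\}$. If $s^*<s$, then either (R2) leaves two large followers in the head, or the head ends Phase 1 as $\{a,f_{s^*}\}$, with sum at most $w_{s^*+1}\leq t$. A head with one large follower and sum at most $t$ must have received another in Phase 2. This proves the claim.

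Distinct usable indices lie in distinct chains, and at most $e<K$ bins have two or more large followers. So among any $K$ usable indices, one satisfies $a+f_s>t$. Put $R=\lfloor j/4\rfloor$. The $K$ largest usable indices have $4i-1\geq j-4K$, and their heads are numbered at most $2R$. Hence
\begin{equation}
\label{eq:B}
a_{2R}+b_{j-4K}>t.
\end{equation}
Next, let $Q$ be the largest power of $4$ with $KQ\leq (j-K)/8$, and take the $K$ smallest usable multiples of $Q$. Each satisfies $4i-1\geq 2R$ and
\[
\frac{i}{Q}\leq K+\frac{j+K}{8Q}<K+4K\,\frac{j+K}{j-K}\leq 5.5K,
\]
so its head is numbered at most $2i/Q<11K$. Hence
\begin{equation}
\label{eq:A}
a_{11K}+b_{2R}>t.
\end{equation}
Let $\alpha=a_{11K}$ and $J=\{11K,\ldots,j-4K\}$. Adding \eqref{eq:B} and \eqref{eq:A}, and using \eqref{eq:fold} at $p=2R$, gives $\alpha+b_{j-4K}>1-7\epsilon$. Therefore, for all $p\in J$,
\[
\alpha\leq a_p\leq 1-b_p+\epsilon\leq\alpha+8\epsilon.
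\]
So both $a_p$ and $1-b_p$ lie in $I=[\alpha-\epsilon,\alpha+8\epsilon]$, an interval of length $\xi:=9\epsilon$.

\emph{Rounding.} Define $\varphi(u)=u$ outside $I\cup(1-I)$. If $1/2\in I$, let $\varphi=1/2$ on $I\cup(1-I)$. Otherwise, let $\varphi=\alpha$ on $I$ and $\varphi=1-\alpha$ on $1-I$. In the postponed situation $j<17K$, let $J$ be empty and $\varphi$ be the identity. In all situations, $\varphi$ is nondecreasing, $\varphi(u)+\varphi(1-u)=1$, and $|\varphi(u)-u|\leq\xi$.

Call current bin $p$ \emph{regular} if $p\in J$ and it has exactly one large follower $b_l$, with $l\in J$. Then $\varphi(a_p)+\varphi(b_l)=1$. At most $33K$ light bins are irregular. This is clear if $j<17K$. Otherwise, at most $16K$ light bins are numbered outside $J$, at most $15K$ large followers are indexed outside $J$, and at most $y+e\leq 2K$ light bins have the wrong number of large followers.

\emph{Volumes.} Call a small follower \emph{counted} if it exceeds $4\xi$. All counted followers lie in light optimal bins. The \emph{value} of a current bin is the sum of $\varphi$ over its large inputs, plus the sum of its counted followers. The value of an optimal bin is defined in the same way, except that counted followers contribute only half their size. Let $V$ and $V^*$ be the total values of the light current bins and of the light optimal bins.

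Each placed counted follower $b_{4i-1}$ is preceded by $b_{4i-2}$, which is either $z$ or an unplaced counted follower. So the placed counted followers sum to at most $z/2$ plus half the sum of all counted followers. Since $z$ is unplaced,
\begin{equation}
\label{eq:V}
V\leq V^*-\varphi(z)+z/2\leq V^*-z/2+\xi.
\end{equation}

Consider a light optimal bin with two large inputs. If it has no counted follower, its value is at most $1$, by the monotonicity and symmetry of $\varphi$. If its counted followers sum to $\sigma>4\xi$, its value is at most $1-\sigma/2+2\xi\leq 1$. With three large inputs, the value is at most $1+3\xi$. With a single large input $u$, it is at most $1-(1-u)/2+\xi$. With none, it is at most $1/2\leq 1-z$. Put $d_p=1-a_p\in(0,z)$ for $h<p\leq P$. Every other large input in a light bin is at most $1-z$, so
\begin{equation}
\label{eq:Vopt}
V^*\leq P+3\xi k+\xi r-\frac12\sum_{h<p\leq P}d_p-\frac z2(r-q).
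\end{equation}

A regular bin has value at least $1$. Consider an irregular light bin $p$. If $e_p=0$, it has at most two large inputs and at most two small ones, so its value is at least $t-2\xi-8\xi\geq 1-11\xi$. If $e_p\geq 1$, its value is at least $1+0.036e_p-3\xi$, because $a_p+2z>0.37+2\delta>1.036$. If $p$ is odd and $p>h$, the bin must have a large follower, so its value is at least $1+(z-d_p)+0.036e_p-2\xi$. Altogether,
\begin{equation}
\label{eq:Valg}
V\geq P+0.036e+\sum_{h<p\leq P,\ p\text{ odd}}(z-d_p)-363\xi K.
\end{equation}
Combine \eqref{eq:V}--\eqref{eq:Valg}. Each odd $p\in(h,P]$ contributes $(z-d_p)+d_p/2\geq z/2$, so
\[
0.036e+\frac z2\bigl(\lfloor q/2\rfloor+r-q+1\bigr)\leq 367\xi K<0.034K.
\]
The left-hand side is at least $0.036e+z(r+1)/4\geq 0.036K$, a contradiction.
\end{proof}

\subsection{Advance}
Advance differs from LPT in the treatment of one follower:
\begin{enumerate}
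\item Put $b_m$ in bin $1$.
\item Add the other followers by LS, in order of their indices.
\end{enumerate}
Its sorted sums are continuous, so only the ratio in Theorem \ref{thm:advance} needs proof.

\begin{lemma}
Let $m\geq 5$ and $\delta=\frac{m-2}{3(m-1)}$. Advance creates no sum above $1+\delta$.
\end{lemma}
\begin{proof}
Note that $\delta\geq 1/4$ and $a_1+b_m\leq 1$. Suppose $z=b_j$ is the first offending follower, and stop just before it is added. As before, all sums exceed $t=1+\delta-z$, and $z>\delta$. Delete all unplaced inputs except $z$, also from the optimal partition.

The following situation is impossible:
\begin{itemize}
\item[($*$)] $j\leq m+1$, bin $1$ is $\{a_1,b_m\}$, and some optimal bin has at least three inputs.
\end{itemize}
Indeed, $z$ and $b_m$ would be the two smallest inputs, so $z+b_m\leq 2/3$. If $a_1\leq 1/2$, then $a_1+b_m+z\leq 7/6$. If $a_1>1/2$, every optimal bin has a leader, so $a_1+b_m+z\leq 1$. Both contradict $a_1+b_m>t$.

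\textbf{Case \#1:} $j<m$ and $z>1/3$.
By \eqref{eq:third}, $a_j\leq 1-z$, so bins $2,\ldots,j$ each received one of $b_1,\ldots,b_{j-1}$. Thus bin $1$ is $\{a_1,b_m\}$, which gives $b_m>\delta\geq 1/4$. Also $a_p>t\geq 3/4$ for $p>j$, so these leaders are alone in their optimal bins. The other $2j+1$ inputs share $j$ optimal bins, which is situation ($*$).

\textbf{Case \#2:} $j<m$ and $z\leq 1/3$.
Only $j$ followers are placed, so some bin consists of a single leader, which exceeds $t$. If this leader is also alone in its optimal bin, the other current sums total at most $m-1-z$. This gives $t<1-z/(m-1)$, contradicting $z\leq 1/3$.

So the leader shares its optimal bin, necessarily with $b_m$. Hence there is only one such leader, and $b_m<1-t\leq 1/12$. Each other bin has exactly one follower. Bin $1$ then has sum $a_1+b_m<1-z+1/12<t$, a contradiction.

\textbf{Case \#3:} $j>m$.
Now $1/4<z\leq 1/3$, and all inputs are at least $z$. Some current bin has at least three inputs, since otherwise ($*$) holds. If $a_1\geq 2/3-z$, this bin has sum at least $2/3+z$. Averaging over the other bins gives the contradiction
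\[
t+z<\frac{m-2/3-2z}{m-1}+z\leq\frac{4m-5}{3(m-1)}=1+\delta.
\]
If $a_1<2/3-z$, then every follower is below $2/3-z$. A current bin with at most two inputs then has a leader above $1/3+\delta>1/2$, and one with a single input has a leader above $1-z$. Let $u$ and $u'$ count the leaders above $1/2$ and above $1-z$. At least $3m-u-u'$ inputs are placed. But the optimal bins can hold at most $3m-u-u'$ inputs, including $z$, a contradiction.
\end{proof}

\subsection{Lower Bounds}
Fix $m$, and an algorithm with ratio $\rho<5/4$ whose smallest sum is monotone. Define
\[
g(\mathbf{x}):=\max_{\lambda>0}\ s_1(\lambda\mathbf{x})/\lambda .
\]
The maximum exists, since each quotient is a subset sum of $\mathbf{x}$. So $\mathbf{x}$ has a $\rho$-approximate partition whose smallest sum is $g(\mathbf{x})$; call it a \emph{witness}. The function $g$ is monotone and homogeneous, and therefore continuous on positive vectors.

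All inputs below have $2m$ entries, and $u^{[k]}$ denotes $k$ copies of $u$. If $g(\mathbf{x})>\max\mathbf{x}$, every bin of a witness has at least two inputs, and hence exactly two.

\begin{lemma}
\label{lem:levels}
For $0\leq c<2$ and $1\leq k\leq m$,
\[
g\bigl(4^{[m]},(4-c)^{[m]}\bigr)=8-c,\qquad
g\bigl((4+c)^{[k]},4^{[2m-2k]},(4-c)^{[k]}\bigr)=8.
\]
\end{lemma}
\begin{proof}
Both claims hold at $c=0$, since $\rho<3/2$. For the first input, monotonicity and homogeneity then give $g\geq 8-2c>4$. So the witness consists of pairs, and $g\in\{8-2c,8-c\}$. By continuity, the same option holds for all $c\in(0,2)$. If it is $8-2c$, the witness also contains a pair $4+4$, while the optimum is $8-c$. Letting $c\to 2$ gives $\rho\geq 4/3$. Hence $g=8-c$.

The second input is coordinatewise at least the first, so $g\geq 8-c>4+c$. Again the witness consists of pairs, and $g$ is either $8-c$ throughout or $8$ throughout. Under the first option, some pair sums to at least $8+c$, while the optimum is $8$. Letting $c\to 2$ gives $\rho\geq 5/4$. Hence $g=8$.
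\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to consider $\rho<5/4$. Suppose $g(\mathbf{x})>\max\mathbf{x}$, and raise one largest entry to a number $L$ just below $g(\mathbf{x})$. Since $g$ does not decrease, the new witness consists of pairs. So its largest sum is at least $L+\min\mathbf{x}$.

(a) For $m=3$, take $\mathbf{x}=(3,3,3,2,2,2)$. Lemma \ref{lem:levels} with $c=4/3$ gives $g(\mathbf{x})=5$ after scaling. The raised input has the partition $(L),(3+3),(2+2+2)$. Letting $L\to 5$ gives $\rho\geq 7/6$.

For $m\geq 4$, take $\mathbf{x}=(5^{[3]},4^{[2m-6]},3^{[3]})$, for which $g(\mathbf{x})=8$. The raised input has the partition $(L),(5+4),(5+4),(3+3+3)$, with $m-4$ further bins $(4+4)$. Letting $L\to 8$ gives $\rho\geq 11/9$.

(b) By Theorem \ref{thm:cont}, the sorted sums are continuous. So $s_1(\lambda\mathbf{x})/\lambda$ is constant in $\lambda$, and $g=s_1$. Let $U$ be the open convex set defined by $2x_{2m}>x_1>\cdots>x_{2m}$. On $U$ we have $s_1\geq 2x_{2m}>x_1$, so the output is a pairing of the positions.

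Suppose two different pairings have the same sorted sums at a point of $U$. After cancelling their common pairs, at least two equations of the form $x_i+x_{i'}=x_l+x_{l'}$ remain. Each involves four distinct positions, since the entries are distinct. No pair occurs twice, so any two of the equations are linearly independent. Such points therefore lie in finitely many subspaces of codimension $2$. The complement of these subspaces is connected and dense in $U$, and by continuity the output pairing is locally constant there. Hence a single pairing gives the sorted sums at all positive points of the closure of $U$.

By Lemma \ref{lem:levels} with $c=1$, this pairing matches the first $k$ positions with the last $k$, for every $k\leq m$. So it matches $i$ with $2m+1-i$. For $\mathbf{x}=(7^{[3]},6^{[m-3]},5^{[m-3]},4^{[3]})$, this gives $g(\mathbf{x})=11$. The raised input has the partition $(L),(7+5),(7+5),(6+6),(4+4+4)$, with $m-5$ further bins $(6+5)$. Letting $L\to 11$ gives $\rho\geq 15/12$, a contradiction.
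\end{proof}

\subsection{The Largest Sum Alone}
\begin{proof}[Proof of Proposition \ref{prop:ptas}]
Let $k=1+\lceil\log_{1+\eta}(1/\eta)\rceil$, and sort the inputs in decreasing order. Consider all partitions of the following form: the positions are cut into $k$ intervals, each interval is cut into $m$ subintervals, and bin $p$ gets the $p$-th subinterval of each. Empty intervals and subintervals are allowed. Return such a partition with minimum largest sum. It can be found in time $m\,n^{O(k)}$, by trying all choices of the $k$ intervals and running a dynamic program over the bins with one pointer per interval.

The family of partitions does not depend on the values. So the largest sum is a minimum of maxima of fixed sums of sorted inputs, which is monotone and continuous. For $m=2$, the other sum is then continuous too, and Theorem \ref{thm:cont} applies.

For the ratio, scale the optimum to $1$. For $i<k$, let interval $i$ hold the inputs in $((1+\eta)^{-i},(1+\eta)^{1-i}]$. Give each bin as many inputs from each of these intervals as it has in an optimal partition. The sums are then at most $1+\eta$. The remaining inputs are at most $\eta$. Add them to bins $1,2,\ldots$ in turn, leaving a bin once its sum is at least $1$. All get placed, since the total is at most $m$, and no sum exceeds $1+\eta$.
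\end{proof}

\section{Related Work: Stability of Schedules}
\label{sec:related}
\citet{kolen1994} studied how list schedules change while one processing time grows gradually; Theorem \ref{thm:cont} takes the same point of view. \citet{galvez2020} showed that inserting a new input never lowers the sorted sums of LPT.

\citet{huang2026} used the latter fact in an online model in which no bin may lose value when an item arrives. For \emph{maximizing the smallest sum}, they obtain the guarantee of LPT, and show that no factor above $10/11$ is possible for $m\geq 3$. Theorem \ref{thm:lower}(a) concerns the other objective, and needs only one sum to be monotone.

\citet{dellacroce2020} reached the ratio $4/3-1/(3(m-1))$ for $m\geq3$, without a monotonicity requirement, by taking the best of several modified LPT runs. Advance borrows their idea of placing a late input ahead of its turn, as well as their averaging argument for a bin with three inputs. The raised inputs in Theorem \ref{thm:lower} are built from the worst-case examples of \citet{graham1969}. The weights in the analysis of Relay are in the style of the bin-packing bounds of \citet{fekete2001}. Proposition \ref{prop:ptas} combines size classes, as in \citet{hochbaum1987}, with optimization over a fixed range, as in \citet{nisan2007}.

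\section{Future Work}
Several questions remain open.

\paragraph{1.} For large $m$, the best ratio of a value-monotone algorithm lies between $11/9$ and $4/3-10^{-5}$. What is its exact value? Is it smaller than the best ratio of a fully monotone algorithm?

\paragraph{2.} The results here give no value-monotone improvement on LPT for $m=3$ or $m=4$. Are the lower bounds $7/6$ and $11/9$ attainable in these cases?

\paragraph{3.} For maximizing the smallest sum, the guarantee of LPT tends to $3/4$. Can a value-monotone algorithm guarantee a larger constant for all $m$?

\begin{thebibliography}{}

\bibitem[Della Croce and Scatamacchia, 2020]{dellacroce2020}
Della Croce, F. and Scatamacchia, R. (2020).
\newblock The Longest Processing Time rule for identical parallel machines revisited.
\newblock {\em Journal of Scheduling}, 23:163--176. arXiv:1801.05489.

\bibitem[Fekete and Schepers, 2001]{fekete2001}
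Fekete, S.~P. and Schepers, J. (2001).
\newblock New classes of fast lower bounds for bin packing problems.
\newblock {\em Mathematical Programming}, 91:11--31.

\bibitem[G{\'a}lvez et~al., 2020]{galvez2020}
G{\'a}lvez, W., Soto, J.~A., and Verschae, J. (2020).
\newblock Symmetry exploitation for online machine covering with bounded migration.
\newblock {\em ACM Transactions on Algorithms}, 16(4).

\bibitem[Graham, 1969]{graham1969}
Graham, R.~L. (1969).
\newblock Bounds on multiprocessing timing anomalies.
\newblock {\em SIAM Journal on Applied Mathematics}, 17(2):416--429.

\bibitem[Hochbaum and Shmoys, 1987]{hochbaum1987}
Hochbaum, D.~S. and Shmoys, D.~B. (1987).
\newblock Using dual approximation algorithms for scheduling problems: theoretical and practical results.
\newblock {\em Journal of the ACM}, 34(1):144--162.

\bibitem[Huang and Teh, 2026]{huang2026}
Huang, Y. and Teh, N. (2026).
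\newblock Online fair division with upgrade recourse.
\newblock arXiv:2610.16943.

\bibitem[Karmarkar and Karp, 1982]{karmarkar1982}
Karmarkar, N. and Karp, R.~M. (1982).
\newblock The differencing method of set partitioning.
\newblock Technical report, University of California, Berkeley.

\bibitem[Kolen et~al., 1994]{kolen1994}
Kolen, A. W.~J., Rinnooy Kan, A. H.~G., van Hoesel, C. P.~M., and Wagelmans, A. P.~M. (1994).
\newblock Sensitivity analysis of list scheduling heuristics.
\newblock {\em Discrete Applied Mathematics}, 55(2):145--162.

\bibitem[Nisan and Ronen, 2007]{nisan2007}
Nisan, N. and Ronen, A. (2007).
\newblock Computationally feasible VCG mechanisms.
\newblock {\em Journal of Artificial Intelligence Research}, 29:19--47.

\bibitem[Segal-Halevi, 2021]{segalhalevi2021}
Segal-Halevi, E. (2021).
\newblock On monotonicity of number-partitioning algorithms.
\newblock arXiv:2110.08886.

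\end{thebibliography}

\end{document}
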